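# The k-Constrained Bipartite Matching Problem: A Randomized Approximation Scheme for the Gain over the Initial Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the $k$-constrained bipartite matching problem, a perfect matching $M^0$ of $K_{n,n}$ is to be made as heavy as possible by replacing at most $k$ of its edges. Berger, Gross and Harks gave a $\lfloor k/2\rfloor/k$-approximation, and rounding combined with algebraic matching algorithms gives a randomized $(1-\varepsilon)$-approximation. Both guarantees concern the total weight, so they can be met without improving on $M^0$ at all. We approximate the improvement itself. For arbitrary rational weights, our randomized algorithm changes at most $k$ edges and, with high probability, attains a $1-\varepsilon$ fraction of the optimal gain $\mathrm{OPT}-w(M^0)$. It uses $O(n^3k^4/\varepsilon)$ arithmetic operations. We extend the method to budgeted bipartite perfect matching with polynomially bounded integer costs. There we bound the error by $\varepsilon$ times the additive gap of a relaxation that is at least as tight as the Lagrangian dual.

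## I. Introduction

When resources are assigned to demands in consecutive time slots, every change of the assignment has to be signaled. Berger, Gross and Harks [1] modeled this by the $k$-constrained bipartite matching problem: given the current perfect matching $M^0$ and new weights $w$, find a heaviest perfect matching that retains all but at most $k$ edges of $M^0$. Their main theorem is a $\lfloor k/2\rfloor/k$-approximation for nonnegative weights with running time $O(n^3)$.

For polynomially bounded integer weights, the optimum $\mathrm{OPT}$ can be found in randomized polynomial time [3], [5]. By the usual rounding, this gives a randomized fully polynomial scheme with $w(M)\ge(1-\varepsilon)\mathrm{OPT}$ for all nonnegative weights.

However, the weight $w(M^0)$ is available for free. What the $k$ changes buy is the *gain* $w(M)-w(M^0)$, whose optimal value we denote by
$$\Gamma=\mathrm{OPT}-w(M^0).$$
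The gain can be exponentially smaller than the weights, and then an error of $\varepsilon\,\mathrm{OPT}$ exceeds all of it. We show that the error can be reduced to $\varepsilon\Gamma$ in fully polynomial time. We are not aware of an earlier polynomial-time algorithm that guarantees even a constant fraction of $\Gamma$ for general $k$ and weights given in binary.

### A. Illustrating Example

One might hope to remove large weights by preprocessing and then round as usual. The following instance resists the standard ways of doing so. Let $2\le k<n$, let $H$ be large, and let $0\le g_i\le H$. With indices taken modulo $n$, let $M^0$ be the diagonal and set
$$w_{ii}=nH,\qquad w_{i,i+1}=(n+1)H,\qquad w_{i+1,i}=(n-1)H+g_i .$$
All other weights are zero.

Swapping the resources of $i$ and $i+1$ gains $g_i$. Every other cyclic exchange of at most $k$ resources uses an edge of weight zero and loses weight. Thus, if all $g_i\le1$, then $\Gamma\le k/2$, while $w(M^0)=n^2H$. Doing nothing is an excellent approximation of the total weight.

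Each edge $(i,i\pm1)$ belongs to a feasible exchange of nonnegative gain, so it cannot be discarded as too light. The two matchings $i\mapsto i+1$ and $i\mapsto i-1$ both change $n$ edges, and their weights differ by at least $nH$. Hence, after any reweighting by vertex potentials and a Lagrange multiplier, two of their edges still differ by at least $H$. On a grid fine enough to distinguish the $g_i$, the usual pseudopolynomial algorithms work with $\Omega(H)$ weight values.

### B. Contributions and Organization of the Paper

In Section II we give a randomized algorithm that always returns a feasible matching $M$ and, with high probability, satisfies
$$w(M)-w(M^0)\ \ge\ (1-\varepsilon)\bigl(\mathrm{OPT}-w(M^0)\bigr)$$
(Theorem 1). The weights may be arbitrary rationals. For integer weights we also obtain an exact randomized algorithm whose operation count is polynomial in $n$ and $\Gamma$, however large the weights are (Corollary 1).

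The idea is to leave the weights large. We evaluate a determinant whose entries have exponentially large exponents, and we store only a short window of coefficients of each intermediate polynomial. The position of each window is given by a relaxation in which exchange cycles may overlap. This relaxation overestimates the gain by a factor of at most $k/2$, so short windows suffice.

In Section III we allow general small integer costs and strengthen the relaxation by vertex prices. The error then becomes an $\varepsilon$ fraction of the gap of this relaxation on the given instance (Theorem 2). Section IV discusses related work and the origin of our tools, and Section V concludes.

Our algorithms are Monte Carlo algorithms, they are slower than the $O(n^3)$ algorithm of [1], and they require the graph to be bipartite.

## II. An Approximation Scheme for the Gain

Let $K_{n,n}$ have partite sets $\{u_1,\dots,u_n\}$ and $\{v_1,\dots,v_n\}$, let $w_{ij}\in\mathbb Q$ be the weight of $u_iv_j$, and let $M^0=\{u_iv_i:1\le i\le n\}$. A perfect matching $M$ is *feasible* if $|M\setminus M^0|\le k$. We may assume $2\le k\le n$, since for $k\le1$ only $M^0$ is feasible. We count comparisons, floors and draws of a random field element as arithmetic operations. All numbers that occur have polynomial bit length.

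Consider the digraph on $\{1,\dots,n\}$ with arc set $E=\{(i,j):i\ne j\}$ and arc weights
$$a_{ij}=w_{ij}-w_{ii}.$$
A *packing* is the arc set of a possibly empty family of vertex-disjoint directed cycles with at most $k$ arcs in total. Mapping $M$ to $F=\{(i,j):u_iv_j\in M\setminus M^0\}$ is a bijection from feasible matchings to packings, and $a(F)=w(M)-w(M^0)$. Thus $\Gamma\ge0$ is the largest weight of a packing.

A *circulation* is a multiset of arcs in which every vertex has equal in-degree and out-degree. Sizes and weights are counted with multiplicity. Let $R$ be the largest value of $a(W)$ over all circulations $W$ with at most $k$ arcs.

**Lemma 1.** *We have $\Gamma\le R\le k\Gamma/2$, and $R$ can be computed with $O(n^3k)$ operations.*

*Proof:* Every packing is a circulation, so $\Gamma\le R$. A circulation with at most $k$ arcs decomposes into at most $k/2$ simple cycles. Each of these is a packing by itself and therefore weighs at most $\Gamma$. This gives the upper bound.

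For $h\le k$, let $\mu_h$ be the largest weight of a closed walk with exactly $h$ arcs, or $-\infty$ if there is none. These values are obtained from $k$ matrix products over $(\max,+)$. Set $R_0=0$ and $R_\ell=\max_{1\le h\le\ell}(\mu_h+R_{\ell-h})$. Circulations are exactly the sums of closed walks, so $R=\max_{0\le\ell\le k}R_\ell$. ∎

Algorithm 1 rounds the weights to integers $b_{ij}$ on a grid determined by $R$. These integers may still be exponentially large, and of either sign. For $S\subseteq E$ let
$$\beta(S)=\max\{b(F): F\subseteq S \text{ is a packing}\}.$$
The algorithm calls a randomized procedure $\mathrm{Test}(S)$ for $\beta(S)$, which we construct in Lemma 3.

---

**Algorithm 1** A $(1-\varepsilon)$-approximation of the gain.

**Require:** Rational weights $w$, the matching $M^0$, an integer $2\le k\le n$ and a rational $\varepsilon\in(0,1]$.
**Ensure:** A perfect matching $M$ with $|M\setminus M^0|\le k$.

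1. Compute $R$. If $R=0$, **return** $M^0$.
2. Set $\delta=2\varepsilon R/k^2$, $L=\lfloor R/\delta\rfloor$, and $b_{ij}=\lfloor a_{ij}/\delta\rfloor$ for all $(i,j)\in E$.
3. Find a prime $q$ with $9k^2n^2\le q\le18k^2n^2$.
4. Set $S=E$ and $\theta=\mathrm{Test}(E)$.
5. Set $s=|S|$. Split $S$ into $\min\{s,4k\}$ parts whose sizes differ by at most one.
6. For each part $X$ in turn, if $\mathrm{Test}(S\setminus X)\ge\theta$, replace $S$ by $S\setminus X$.
7. If $s>4k$ and $|S|\le s/2$, go to Step 5.
8. If $S$ is a packing with $a(S)\ge0$, **return** its matching. Otherwise **return** $M^0$.

---

**Theorem 1.** *Algorithm 1 uses $O(n^3k^4/\varepsilon)$ arithmetic operations and returns a feasible matching $M$ with $w(M)\ge w(M^0)$. With probability at least $1-1/n$,*
$$w(M)-w(M^0)\ \ge\ (1-\varepsilon)\bigl(\mathrm{OPT}-w(M^0)\bigr).$$

The proof needs two more lemmas. The first describes floating-point arithmetic for Laurent polynomials in a variable $y$ over $\mathbb F_q$. A *computation* is a sequence of such polynomials, each carrying a *height*. Each step is of one of the following kinds, where $\xi\in\mathbb F_q$ and $e\in\mathbb Z$:

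- the constant $0$, with height $-\infty$;
- a monomial $\xi y^e$, with height $e$;
- the product of $\xi y^e$ and an earlier polynomial of height $h$, with height $h+e$;
- the sum of two earlier polynomials, whose height is the larger of their heights.

Heights do not depend on the scalars $\xi$, and they are not lowered when terms cancel. By induction, no exponent of a polynomial exceeds its height. The *window* of a polynomial of finite height $h$ is the list of its coefficients at $y^h,y^{h-1},\dots,y^{h-L}$.

**Lemma 2.** *All heights and windows of a computation can be determined exactly with $O(L+1)$ operations per step.*

*Proof:* A polynomial of height $-\infty$ is zero, and the window of a monomial is immediate. Multiplication by $\xi y^e$ multiplies the window by $\xi$.

Now consider a sum of height $h$ and a summand of finite height $h'\le h$. Let $h-L\le e\le h$. If $e>h'$, the coefficient of $y^e$ in the summand is zero. Otherwise $h'-L\le e\le h'$, and this coefficient lies in the window of the summand. ∎

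**Lemma 3.** *Let $b:E\to\mathbb Z$ and an integer $L\ge0$ satisfy*
$$b(W)\le L\quad\text{for every circulation $W$ with at most $k$ arcs.}\tag{1}$$
*Let $q>k$ be prime. There is a procedure $\mathrm{Test}(S)$ that uses $O(kn(|S|+n)(L+1))$ operations and returns $\beta(S)$ with probability at least $1-k/q$.*

*Proof:* Let $A$ be the $n\times n$ matrix with $A_{ij}=x_{ij}y^{b_{ij}}$ for $(i,j)\in S$ and zeros elsewhere. Write
$$\det(I-tA)=\sum_\ell f_\ell\,t^\ell,\qquad \operatorname{adj}(I-tA)=\sum_\ell B_\ell\,t^\ell .$$
For $\ell\le k$, the Leibniz formula gives
$$f_\ell=\sum_{\substack{F\subseteq S\text{ a packing}\\ |F|=\ell}}(-1)^{\mathrm{cyc}(F)}\,y^{b(F)}\prod_{(i,j)\in F}x_{ij},\tag{2}$$
where $\mathrm{cyc}(F)$ is the number of cycles of $F$.

We have $(I-tA)\operatorname{adj}(I-tA)=\det(I-tA)\,I$ and $\frac{d}{dt}\det(I-tA)=-\operatorname{tr}\bigl(A\operatorname{adj}(I-tA)\bigr)$. Comparing coefficients yields the Faddeev–LeVerrier recurrence
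$$f_0=1,\qquad B_0=I,\qquad f_\ell=-\tfrac1\ell\operatorname{tr}(AB_{\ell-1}),\qquad B_\ell=AB_{\ell-1}+f_\ell I.\tag{3}$$
Choose the $x_{ij}$ independently and uniformly from $\mathbb F_q$, and carry out (3) for $\ell\le k$. The divisions are possible because $q>k$. This is a computation with $O(kn(|S|+n))$ steps, in which the off-diagonal entries of $B_0$ have height $-\infty$.

To bound the heights, define the *imbalance* of a multiset of arcs as its vector of out-degrees minus its vector of in-degrees. Let $\mathbf 1_i$ be the $i$-th unit vector. We claim the following.

- (a) If $(B_\ell)_{ij}$ has finite height, this height is $b(W)$ for some multiset $W$ of $\ell$ arcs with imbalance $\mathbf 1_i-\mathbf 1_j$.
- (b) If $f_\ell$ has finite height, this height is $b(W)$ for some circulation $W$ of $\ell$ arcs.

For $\ell=0$, take $W=\emptyset$. For $\ell\ge1$, a finite height of $(AB_{\ell-1})_{ij}$ equals $b_{ir}$ plus the height of $(B_{\ell-1})_{rj}$, for some $(i,r)\in S$. Add the arc $(i,r)$ to the multiset provided by (a) for $(B_{\ell-1})_{rj}$. The result has $\ell$ arcs, the required weight, and imbalance $\mathbf 1_i-\mathbf 1_j$. For $i=j$ it is a circulation, which proves (b). The height of $(B_\ell)_{ij}$ is that of $(AB_{\ell-1})_{ij}$ or, when $i=j$, possibly that of $f_\ell$. This proves (a).

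By (b) and (1), each of $f_0,\dots,f_k$ has height at most $L$. Its window therefore contains all of its nonzero coefficients with nonnegative exponent. The procedure computes these windows by Lemma 2. It returns the largest $e\ge0$ such that some $f_\ell$ with $\ell\le k$ has a nonzero coefficient at $y^e$. Such an $e$ exists because $f_0=1$.

By (2), the returned value is at most $\beta(S)$. The empty packing shows that $\beta(S)\ge0$. Let $F$ attain $\beta(S)$. As a polynomial in $x$, the coefficient of $y^{\beta(S)}$ in $f_{|F|}$ is a nonempty signed sum of distinct monomials of degree at most $k$. By the Schwartz–Zippel lemma [12], a nonzero polynomial of degree at most $k$ vanishes at a uniformly random point over $\mathbb F_q$ with probability at most $k/q$. ∎

*Proof of Theorem 1:* The output is feasible and at least as heavy as $M^0$ by construction. If $R=0$, then $\Gamma=0$ and $M^0$ is optimal. Otherwise, every circulation $W$ with at most $k$ arcs satisfies $b(W)\le a(W)/\delta\le R/\delta$. Hence (1) holds with $L=\lfloor k^2/(2\varepsilon)\rfloor$.

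We first bound the running time. Call Steps 5–7 a *round*. The value $s$ starts below $n^2$, and another round begins only if $s>4k\ge8$ and $|S|$ has at least halved. There are therefore at most $2\log_2n$ rounds, and their values $s$ sum to at most $2n^2$. Each round makes at most $4k$ tests. By Lemma 3, all tests together use
$$O\bigl(k^2n\,(n^2+n\log n)(L+1)\bigr)=O\bigl(n^3k^2(L+1)\bigr)\tag{4}$$
operations, which is $O(n^3k^4/\varepsilon)$. This also covers Step 1 and a sieve for $q$.

There are at most $1+8k\log_2n\le9k\log_2n$ tests, each with fresh random values. The probability that any of them errs is at most $9k^2\log_2 n/q\le1/n$. Assume from now on that none errs.

Then $\theta=\beta(E)$, and $S$ always contains a packing of $b$-weight $\theta$. Let $F$ be such a packing at the end of a round. Every part that survived this round meets $F$, since a part disjoint from $F$ would have been deleted when it was tested. Hence at most $k$ parts survive. If $s>4k$, then
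$$|S|\le k\lceil s/(4k)\rceil\le s/2,$$
and another round follows. In the last round, therefore, all parts are single arcs, and it ends with $S=F$.

Let $F^*$ be a packing with $a(F^*)=\Gamma$. Using Lemma 1 in the last step, we obtain
$$a(F)\ \ge\ \delta\,b(F)\ \ge\ \delta\,b(F^*)\ \ge\ \Gamma-k\delta\ =\ \Gamma-\frac{2\varepsilon R}{k}\ \ge\ (1-\varepsilon)\Gamma .$$
In particular $a(F)\ge0$, so Step 8 returns the matching of $F$. ∎

The guarantee can be written as $w(M)\ge(1-\varepsilon)\mathrm{OPT}+\varepsilon\,w(M^0)$, so for nonnegative weights it includes the usual $(1-\varepsilon)$-approximation. Taking the best of $r$ independent runs lowers the failure probability to $n^{-r}$.

**Corollary 1.** *For integer weights, an optimal feasible matching can be found with probability at least $1-1/n$ using $O(n^3k^3(\Gamma+1))$ arithmetic operations.*

*Proof:* Run Algorithm 1 with $\delta=1$. Then $b=a$ and $L=R\le k\Gamma/2$, so nothing is lost by rounding. The operation count follows from (4). ∎

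## III. Small Costs and the Gap of a Cycle Relaxation

We now turn to the budgeted perfect matching problem on $K_{n,n}$. Each edge has a weight $w_{ij}\in\mathbb Q$ and a cost $c_{ij}\in\{0,\dots,C\}$. A perfect matching is feasible if its cost is at most a budget $K$, and we assume that a feasible one exists. Let $M^0$ be any perfect matching of minimum cost, and number the vertices so that it is the diagonal. The $k$-constrained problem is the case where $c_{ii}=0$, all other costs are $1$, and $K=k$.

We keep the notation $\Gamma=\mathrm{OPT}-w(M^0)$ and $a_{ij}=w_{ij}-w_{ii}$, and we set
$$c'_{ij}=c_{ij}-c_{ii},\qquad K'=K-c(M^0)\ge0.$$
In this section the digraph also has the loops $(i,i)$, and a perfect matching is identified with its $n$ arcs.

### A. The Relaxation

Let $\mathcal W$ be the set of circulations $W$ with exactly $n$ arcs, loops included, and with $c'(W)\le K'$. Let $d_W(i)$ be the out-degree of $i$ in $W$. The feasible matchings are exactly the members of $\mathcal W$ whose out-degrees all equal one. For prices $p\in\mathbb Q^n$, define
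$$\rho(p)=\max_{W\in\mathcal W}\Bigl(a(W)+\sum_i p_i\bigl(1-d_W(i)\bigr)\Bigr).$$
Let $\rho^*=\min_p\rho(p)$ and $Z=w(M^0)+\rho^*$. For comparison, the Lagrangian bound used in [1] is
$$Z_{\mathrm{Lag}}=\min_{\lambda\ge0}\ \max_M\ \bigl(w(M)+\lambda(K-c(M))\bigr),$$
where $M$ ranges over all perfect matchings.

**Lemma 4.** *We have*
$$0\ \le\ Z-\mathrm{OPT}\ \le\ \min\{\,n\Gamma/2,\ Z_{\mathrm{Lag}}-\mathrm{OPT}\,\}.$$
*Optimal prices can be computed in time polynomial in the input size and $C$.*

*Proof:* Taking $W$ to be an optimal matching shows that $\rho(p)\ge\Gamma$ for all $p$. Hence $Z\ge\mathrm{OPT}$.

Every $W\in\mathcal W$ decomposes into loops, on which $a$ and $c'$ vanish, and at most $n/2$ other simple cycles. Each cycle has nonnegative $c'$-cost, because $M^0$ has minimum cost. Each cycle therefore has $c'$-cost at most $K'$, so exchanging along it alone is feasible, and its $a$-weight is at most $\Gamma$. It follows that $Z-\mathrm{OPT}\le\rho^*\le\rho(0)\le n\Gamma/2$.

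Minimizing $\rho$ is a feasible and bounded linear program with $n+1$ variables and one constraint for each $W\in\mathcal W$. By duality, $\rho^*$ is the largest expected $a$-weight of a random member of $\mathcal W$ whose expected out-degrees all equal one. The expected arc multiplicities form a doubly stochastic matrix of $c$-cost at most $K$. By the Birkhoff–von Neumann theorem, this matrix is a convex combination of perfect matchings. Its $w$-weight $Z$ is thus at most $\max_M(w(M)+\lambda(K-c(M)))$ for every $\lambda\ge0$. Hence $Z\le Z_{\mathrm{Lag}}$.

To separate the constraints, we must maximize the weights $a_{ij}-p_i$ over $\mathcal W$. The dynamic program of Lemma 1 does this for $n$ arcs once its states also record the $c'$-cost, an integer in $[-nC,nC]$. For rational polyhedra, polynomial-time separation implies polynomial-time optimization [13]. ∎

### B. Closing the Gap

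**Theorem 2.** *For rational weights, costs in $\{0,\dots,C\}$ and $\varepsilon\in(0,1]$, there is a randomized algorithm that runs in time polynomial in the input size, $C$ and $1/\varepsilon$ and returns a feasible perfect matching $M$ of $K_{n,n}$. With probability at least $1-1/n$,*
$$\mathrm{OPT}-w(M)\ \le\ \varepsilon\,(Z-\mathrm{OPT}).$$

*Proof:* Compute optimal prices $p$ and put $\hat a_{ij}=a_{ij}-p_i$. Every perfect matching $M$ satisfies $\hat a(M)=a(M)-\sum_ip_i$, and every $W\in\mathcal W$ satisfies $\hat a(W)\le\rho^*-\sum_ip_i$.

The algorithm works in phases and holds a feasible matching $M$, initially $M^0$. Let $\Delta=Z-w(M)=\rho^*-a(M)$. If $\Delta=0$, then $M$ is optimal and we return it. Otherwise set
$$\delta=\frac{\varepsilon\Delta}{4n},\qquad b_{ij}=\lfloor\hat a_{ij}/\delta\rfloor,\qquad L=\lfloor4n/\varepsilon\rfloor+n .$$
For $W\in\mathcal W$ we have $\hat a(W)\le\hat a(M)+\Delta$. Since also $b(M)\ge\hat a(M)/\delta-n$, we get
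$$b(W)\le b(M)+L\qquad\text{for all }W\in\mathcal W.\tag{5}$$

We next find a feasible matching of maximum $b$-weight. For an arc set $S$, let $A_{ij}=x_{ij}z^{c'_{ij}}y^{b_{ij}}$ on $S$ and $A_{ij}=0$ elsewhere. Here the $x_{ij}$ are random elements of $\mathbb F_q$ for a prime $q>n$. Carry out (3) up to $\ell=n$, treating the coefficient of each $z^\gamma$ with $|\gamma|\le nC$ as a separate Laurent polynomial in $y$. This is a computation of polynomial length. Its result is
$$f_n=(-1)^n\det A=\sum_{N\subseteq S}\pm\,z^{c'(N)}y^{b(N)}\prod_{(i,j)\in N}x_{ij},$$
where $N$ ranges over the perfect matchings in $S$.

Multiplication by $A_{ir}$ raises the exponent of $z$ by $c'_{ir}$. The induction in Lemma 3 therefore applies to each coefficient of $z^\gamma$, with the additional conclusion $c'(W)=\gamma$. In particular, if $\gamma\le K'$, a finite height of the coefficient of $z^\gamma$ in $f_n$ equals $b(W)$ for some $W\in\mathcal W$. By (5) and Lemma 2, we obtain all of its terms whose $y$-exponent is at least $b(M)$. As in Lemma 3, this gives a test with error probability at most $n/q$. It returns the largest $b$-weight of a feasible matching in $S$, or reports that none reaches $b(M)$.

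Apply the test to the full arc set, and call the result $\theta$. Since $M$ is feasible, a correct test gives $\theta\ge b(M)$. Then go through the arcs once, and delete an arc whenever the test still returns at least $\theta$ without it. If no test errs, the final set contains a feasible matching $M'$ of $b$-weight $\theta$. Every arc outside $M'$ was deleted when tested, so the final set equals $M'$. Rounding loses less than $\delta$ per arc, and therefore
$$\mathrm{OPT}-w(M')\le n\delta=\varepsilon\Delta/4.\tag{6}$$
If a phase fails to produce a feasible matching, a test has erred, and we return $M$.

If $Z-w(M')\le\Delta/2$, we start a new phase with $M'$ in place of $M$. Otherwise we return $M'$. In that case (6) gives
$$Z-\mathrm{OPT}\ >\ \Delta/2-\varepsilon\Delta/4\ \ge\ \Delta/4,$$
and a second application of (6) gives $\mathrm{OPT}-w(M')\le\varepsilon(Z-\mathrm{OPT})$.

It remains to count the phases. The value $\Delta$ starts at $\rho^*$ and at least halves from one phase to the next. A positive $\Delta$ is at least the reciprocal of a common denominator of $\rho^*$ and the $a_{ij}$. These numbers have polynomial bit length, so we know in advance a polynomial bound $T$ on the total number of tests. A prime $q$ with $n^2T\le q\le2n^2T$ makes the overall error probability at most $1/n$. ∎

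**Corollary 2.** *Let the costs be nonnegative integers bounded by a polynomial in $n$. Each of the following can be found in randomized polynomial time, with probability at least $1-1/n$:*

1. *a feasible matching with gain at least $(1-\varepsilon)\Gamma$, where the time is also polynomial in $1/\varepsilon$;*
2. *an optimal matching, if $Z=\mathrm{OPT}$;*
3. *an optimal matching, if the weights are integers and $Z-\mathrm{OPT}$ is at most a given polynomial $P(n)\ge0$.*

*Proof:* For the first claim, apply Theorem 2 with $\varepsilon/n$ and use Lemma 4. For the second, take $\varepsilon=1$. For the third, take $\varepsilon=1/(P(n)+1)$, so that the error is a nonnegative integer below one. ∎

The gap $Z-\mathrm{OPT}$ can vanish even when the gain and the Lagrangian gap are both exponentially large. Take the example of Section I-A with $n$ even and all $g_i$ between $\sqrt H$ and $2\sqrt H$. Then $\Gamma\ge\sqrt H$. Mixing $M^0$ with the shift $i\mapsto i+1$ shows that $Z_{\mathrm{Lag}}-\mathrm{OPT}\ge kH-k\sqrt H$.

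On the other hand, the only simple cycles of positive $a$-weight in members of $\mathcal W$ are swaps of neighbors. Their expected multiplicities in the dual program form a fractional matching of size at most $\lfloor k/2\rfloor$ in an even cycle. The bipartite matching polytope remains integral under an integer cardinality bound, so $Z=\mathrm{OPT}$.

## IV. Related Work

The problem and its wireless application are treated in [1] and in the later journal article [2]. Şeref, Ahuja and Orlin [3] studied the same constraint as the *incremental assignment problem* and reduced it to exact matching. For polynomially bounded weights, this makes the algorithm of Mulmuley, Vazirani and Vazirani [5] applicable. Fischer, Hartmann, Lendl and Woeginger [4] proved conversely that the problem is at least as hard as bipartite exact matching. The passage from pseudopolynomial exact algorithms to approximation schemes for nonnegative objectives is standard; see Papadimitriou and Yannakakis [6].

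A recent preprint of Du [7] presents a deterministic polynomial-time algorithm for bipartite exact matching. It concerns red-blue colorings, and hence small weights, so it does not address the difficulty shown in Section I-A. We do not use it. The closely related best principal submatrix problem of max-algebra was investigated by Burkard and Butkovič [8].

Our individual tools are known. Random evaluation of a determinant to detect matchings of a given weight follows the approach of [5]. Recurrence (3) is classical, and the view of determinant algorithms as sums over overlapping closed walks was developed by Mahajan and Vinay [9]. Bounding the degree of a determinant by a combinatorial optimum is the starting point of Murota's combinatorial relaxation [10]. Dynamic programs for short improving cycles are used for exact matching by Dürr, El Maalouly and Wulf [11]. Allowing an exchange to be repeated is in the spirit of Gomory's group relaxation, and Lemma 2 is ordinary truncated series arithmetic. An error bound in terms of the Lagrangian gap alone can also be obtained by standard reduced-cost fixing.

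The new step is to combine these tools so that the heights in (3) respect the budget. This ties the required precision to the gain, or to $Z-\mathrm{OPT}$, and makes it independent of the range of the weights.

## V. Conclusions

We have shown that the gain in the $k$-constrained bipartite matching problem has a fully polynomial randomized approximation scheme that never exceeds the change budget. For polynomially bounded integer costs, the error can even be made an arbitrarily small fraction of the gap of the cycle relaxation.

We do not obtain an exact polynomial-time algorithm for all weights given in binary, nor a deterministic scheme for the gain. Our proof also does not cover non-bipartite graphs, because there a closed alternating walk need not decompose into alternating cycles.

## References

[1] A. Berger, J. Gross, and T. Harks, "The k-constrained bipartite matching problem: Approximation algorithms and applications to wireless networks," in *Proc. IEEE INFOCOM*, 2010.

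[2] A. Berger, J. Gross, T. Harks, and S. Tenbusch, "Constrained resource assignments: Fast algorithms and applications in wireless networks," *Management Science*, vol. 62, no. 7, pp. 2070–2089, 2016.

[3] O. Şeref, R. K. Ahuja, and J. B. Orlin, "Incremental network optimization: Theory and algorithms," *Operations Research*, vol. 57, 2009.

[4] D. Fischer, T. A. Hartmann, S. Lendl, and G. J. Woeginger, "An investigation of the recoverable robust assignment problem," arXiv:2010.11456, 2020.

[5] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[6] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. IEEE FOCS*, 2000.

[7] Y. Du, "Bipartite exact matching in P," arXiv:2604.01571, 2026.

[8] R. E. Burkard and P. Butkovič, "Max algebra and the linear assignment problem," *Mathematical Programming*, vol. 98, 2003.

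[9] M. Mahajan and V. Vinay, "Determinant: Combinatorics, algorithms, and complexity," *Chicago Journal of Theoretical Computer Science*, 1997.

[10] K. Murota, "Computing the degree of determinants via combinatorial relaxation," *SIAM Journal on Computing*, vol. 24, 1995.

[11] A. Dürr, N. El Maalouly, and L. Wulf, "An approximation algorithm for the exact matching problem in bipartite graphs," arXiv:2307.02205, 2023.

[12] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM*, vol. 27, 1980.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
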